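# Distance Constrained Vehicle Routing on Trees Has Integrality Gap Two, With or Without the Return Trip

Claude

*Autonomous unpublished manuscript*

## Abstract

The *distance constrained vehicle routing problem* (DVRP) asks for the fewest routes of length at most $D$ that start at a depot and cover all vertices. On tree metrics, Nagarajan and Ravi [1] placed the integrality gap of the set-covering LP between 2 and 20 when routes are tours. Their guarantees lose a further factor of 2 when routes are paths. We ask whether the return trip really affects the gap, and show that on trees it does not.

For uncapacitated, single-depot instances on undirected trees, the gap is exactly 2 for tours, for paths, for regret-bounded paths, and throughout a one-parameter family containing all three. The upper bound comes from a single polynomial-time algorithm. On trees it improves the approximation ratio from 4 to 2 for paths, and from 3 to 2 for regret-bounded paths.

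**Keywords:** Vehicle Routing, Tree Metrics, Integrality Gap, Approximation Algorithms.

## 1 Introduction

### 1.1 Motivation

A distance constraint can mean several things. A limit on fuel counts the drive back to the depot. A delivery deadline ignores it. A limit on a passenger's detour subtracts the direct distance from the distance driven. All three have a set-covering relaxation of the kind used in column generation [2].

Even on trees, these models have been treated by different arguments with different guarantees. For instance, paths are obtained in [1] by finding tours of twice the length and halving each one, which doubles the fleet. It is natural to ask whether these differences belong to the problems or to the proofs: *how does the strength of the relaxation depend on the price of the return trip?*

### 1.2 Problem formulation

The input is an undirected tree $T$ on $n\ge2$ vertices with nonnegative integer edge lengths, a depot $r$, and an integer $D$. We root $T$ at $r$ and write $d$ for distance. Fix a rational $\gamma\in[0,1]$. A walk from $r$ that stops at $z$ is charged

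$$\text{(length of the walk)}+(2\gamma-1)\,d(z,r).$$

The problem *$\gamma$-DVRP* is to cover all vertices with the fewest walks of charge at most $D$. Three values of $\gamma$ have been studied.

- $\gamma=1$ is *tour-DVRP*.
- $\gamma=\frac12$ is *path-DVRP*, or routing with a common deadline.
- $\gamma=0$ is *regret-bounded routing*, where each vertex must be reached at most $D$ later than by a direct trip. Regret never decreases along a walk, so it suffices to bound it at $z$.

Covering the leaves covers all of $T$. For a set $X$ of leaves below a point $v$, let $w_v(X)$ be the length of the subtree spanned by $X\cup\{v\}$. Let $h_v(X)$ be the height of this subtree, and let $t_v(X)=w_v(X)-h_v(X)$ be its *detour*. All three are zero when $X=\emptyset$.

The cheapest walk through $X$ traverses the path to a farthest leaf once and the rest of the subtree twice. Setting $B=D/2$, we therefore call $X$ a *route* if

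$$t_r(X)+\gamma\,h_r(X)\le B.$$

The instance is feasible exactly when every single leaf is a route, which we assume. The set-covering relaxation is

$$(\mathcal{LP})\qquad \min\Big\{\sum_{X\text{ route}}x_X\ :\ \sum_{X\ni u}x_X\ge1\text{ for every leaf }u,\quad x\ge0\Big\}.$$

We write $LP$ for its value and $OPT$ for the integer optimum. The dual assigns nonnegative values to the leaves so that no route collects more than 1.

### 1.3 Our Results

For every $\gamma\in[0,1]$, we give a polynomial-time algorithm for $\gamma$-DVRP on trees that uses at most $2\cdot LP$ routes (Section 2). A simple example matches this bound, so the integrality gap is exactly 2 (Section 3.1). The table compares this with the best earlier bounds we know on trees.

| Model | Earlier | This paper |
|---|---|---|
| Tours | gap between 2 and 20 [1] | gap 2 |
| Paths | ratio 4 and gap at most 40, from [1] | ratio 2, gap 2 |
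| Regret-bounded paths | ratio 3 [3] | ratio 2, gap 2 |

For tours, a ratio of 2 against $OPT$ is already in [1], and the new part is the comparison with $LP$.

The bound of 20 was proved by showing that $k$ disjoint *heavy clusters* force $LP\ge k/10$. We show that they force $LP\ge(k+1)/2$, and that this is best possible for odd $k$ (Section 3.2).

Section 4 has two further results on trees. With a vehicle capacity and unit demands, the ratio and the gap are at most 3 for every $\gamma$. For tours, greedily cutting an arbitrary depth-first order gives at most $2\cdot OPT-1$ routes.

### 1.4 Related Work

Li, Simchi-Levi and Desrochers [4] analyzed tour partitioning for DVRP. For general metrics, Nagarajan and Ravi [1] gave an $O(\log D)$-approximation. Friggstad and Swamy [5] improved this to $O(\log D/\log\log D)$ and gave a constant factor for regret-bounded routing.

Tour-DVRP on trees is equivalent to the tree model of virtual machine packing [6], as Dufay, Mathieu and Zhou [7] observed. They obtained a ratio arbitrarily close to $1.69103\ldots$ in time polynomial in $n$ and $D$. For paths this yields about 3.38 in pseudo-polynomial time. These guarantees are against $OPT$ and do not bound the gap. Becker and Paul [8] gave approximation schemes on trees that slightly violate the distance or regret bound.

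Bock, Grant, Könemann and Sanità [3] studied regret-bounded routing on trees as the *school bus problem*. They obtained ratio 3 without capacities, and ratio and gap at most 4 with capacities. Das, Dereniowski and Uznański [9] proved a ratio of 10 for cutting an arbitrary depth-first traversal into tours.

We use several ideas from these papers. The bottom-up sweep, and spreading a tree's length over its leaves as dual profit, come from [1]. Our cutting step is tour partitioning [4]. Opening a route once a branch is tall enough, and cutting up the shallow remainder, follows [3]. Measuring lengths relative to the remaining budget resembles the reduced lengths of [7]. The new ingredient is the dual invariant of Lemma 3, whose scale changes as the sweep proceeds.

## 2 DVRP on tree metrics

We regard edges as line segments and attach an infinite ray above $r$, whose points have negative depth. For a point $v$, define

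$$s(v)=B-\gamma\cdot\mathrm{depth}(v),\qquad \kappa(v)=\frac{s(v)}{1+\gamma}.$$

Raising $B$ by $1/(4a)$, where $a$ is the denominator of $\gamma$, creates no new route. So we may assume $s(v)>0$ everywhere. We drop $v$ from the notation when it is clear. A set $X$ of leaves below $v$ is a route exactly when

$$t(X)+\gamma h(X)\le s. \tag{1}$$

We use three elementary properties.

- **(P1)** When $v$ moves up by $\ell$, the values $w$ and $h$ of a nonempty set grow by $\ell$, and $t$ is unchanged. Also $s$ grows by $\gamma\ell$, and $\kappa$ grows by an amount in $[0,\ell/2]$.
- **(P2)** Both $h$ and $t$ are monotone under inclusion, since adding a leaf increases $w$ at least as much as $h$. Hence subsets of routes are routes.
- **(P3)** If $X_1$ and $X_2$ span edge-disjoint subtrees at $v$ and $h(X_1)\ge h(X_2)$, then $h(X_1\cup X_2)=h(X_1)$ and $t(X_1\cup X_2)=t(X_1)+w(X_2)$.

For a nonempty set $W$ of leaves below $v$ and a number $b\ge0$, define $\mathrm{Cut}(W,b)$ as follows. List $W$ in a depth-first order that begins with a leaf farthest from $v$. Return the longest prefix $P$, possibly empty, with $w(P)\le b$.

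**Claim 1** *If $P=\mathrm{Cut}(W,b)$ is not all of $W$, then $t(W\setminus P)\le w(W)-b$.*

**Proof:** Let $u$ be the first leaf after $P$. Since the order is depth-first, the subtrees spanned by $P\cup\{u\}$ and by $W\setminus P$ share exactly the path from $v$ to $u$. Hence

$$t(W\setminus P)\le w(W\setminus P)-d(v,u)=w(W)-w(P\cup\{u\})<w(W)-b.\qquad■$$

The algorithm works on *parts*. A part is a processed subtree $U$ with a top point $v$. It has a *scale* $\theta$ and a set $W$ of *waiting* leaves, which are not yet on any route. When $W=\emptyset$, it also has a *reserve* route and a number $b\ge0$, which is length that this route can still accept.

Initially each leaf $u$ is a part with $W=\{u\}$ and $\theta=0$. Algorithm *Sweep* proceeds bottom-up with the following operations.

1. **Ascend.** Move $v$ upward. If $W\ne\emptyset$, increase $\theta$ by the distance moved. Stop at the next vertex, or as soon as $W\neq\emptyset$ and $\theta=\kappa(v)$.

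2. **Dispatch.** While $W\ne\emptyset$ and $\theta=\kappa(v)$:

   (a) Open the new route $P=\mathrm{Cut}(W,\,h(W)+\theta)$ and remove its leaves from $W$.

   (b) If $W$ is now empty, make $P$ the reserve, with $b=\theta-t(P)$.

3. **Join.** Unite two parts $U_1,U_2$ with the same top, and set $\theta=\max\{\theta_1,\theta_2\}$.

   (a) If both have waiting leaves, set $W=W_1\cup W_2$.

   (b) If neither has, keep the reserve with the larger $b$.

   (c) If only one has, say $U_2$, add $P=\mathrm{Cut}(W_2,b_1)$ to the reserve of $U_1$ and set $W=W_2\setminus P$. If $W$ is empty, keep that reserve, with $b=b_1-w(P)$.

At each vertex, the parts coming from all its children are joined before the ascent continues. After $r$, the last part ascends the ray until no leaf is waiting.

**Theorem 2** *For every rational $\gamma\in[0,1]$, algorithm Sweep runs in polynomial time and solves $\gamma$-DVRP on a tree with at most $2\cdot LP$ routes.*

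**Proof:** Every operation preserves $h(W)\le\theta\le\kappa$. Also $\theta$ never decreases, so it is positive in any part where a route has been opened.

A set $P$ opened in step 2a contains a farthest waiting leaf. Thus $h(P)=h(W)\le\kappa$ and $t(P)\le\kappa$, and $P$ satisfies (1). In step 3c, the reserve already passes through $v$. Adding $P$ therefore raises its value of $t_r+\gamma h_r=w_r-(1-\gamma)h_r$ by at most $w_v(P)\le b_1$. So all routes are feasible, and $b$ is always a valid allowance.

While leaves are waiting, $\kappa-\theta$ decreases at rate at least $\frac12$ during an ascent. Hence every leaf is eventually served. Each new route serves a waiting leaf, so there are $O(n)$ operations, each taking $O(n)$ arithmetic steps. An ascent from a vertex $v$ with $W\neq\emptyset$ either adds an edge length to $\theta$ or replaces $\theta$ by $s(v)-\gamma\theta$. All numbers therefore have polynomial size.

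To count the routes, we maintain two nonnegative vectors on the leaves. The vector $y$ pays for the routes opened so far. The vector $q$ is length that has been collected but not yet spent, and $\theta$ units of $q$ buy one unit of $y$.

For a route $X$ in a part with top $v$, define

$$\sigma(X)=2\kappa-w(X)+(1-\gamma)\,(h(X)-\kappa)^+=\max\{\,2\kappa-w(X),\ \ s-t(X)-\gamma h(X)\,\}.$$

The two expressions agree because $s=(1+\gamma)\kappa$. By (1), $\sigma(X)\ge0$. By (P1), $\sigma$ of a nonempty set does not increase as $v$ moves up. In the setting of (P3),

$$\sigma(X_1\cup X_2)=\sigma(X_1)-w(X_2)\le\sigma(X_1)+\sigma(X_2)-2\kappa. \tag{2}$$

**Lemma 3** *At all times, each part $U$ has vectors $y,q\ge0$ on its leaves with the following properties, where $c=q(U)$.*

*(a) $y(U)$ is the number of routes opened in $U$.*

*(b) If $W\ne\emptyset$ then $c\ge\theta+t(W)$. If $W=\emptyset$ then $c\ge\theta-b$.*

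*(c) Every route $X\subseteq U$ satisfies $q(X)\le t(X)+\min\{h(X),\theta\}$.*

*(d) Every route $X\subseteq U$ with $y(X)>0$ satisfies $\displaystyle y(X)+\frac{q(X)+\sigma(X)}{\theta}\le2$.*

**Proof:** First observe that (c), (d) and $\theta\le\kappa$ imply

$$\theta\,y(X)+q(X)+\sigma(X)\le2\kappa\qquad\text{for every route }X\subseteq U. \tag{3}$$

If $y(X)>0$, this follows from (d). If $y(X)=0$, then (c) gives

$$q(X)\le w(X)-(h(X)-\theta)^+\le w(X)-(1-\gamma)(h(X)-\kappa)^+=2\kappa-\sigma(X).$$

For a single leaf, $y=q=0$ satisfies the lemma. We now check each operation.

**Case 1: Ascend by $\ell$.** If $W=\emptyset$, leave $y$ and $q$ unchanged. The right side of (c) does not decrease and $\sigma$ does not increase, so all four properties persist.

Suppose $W\ne\emptyset$. We leave $y$ unchanged and add a total of $\ell$ to $q$. If $c>0$, multiply $q$ by $1+\ell/c$. If $c=0$, put $\ell$ on any waiting leaf. Both sides of (b) grow by $\ell$. For nonempty $X$, the right side of (c) grows by $\ell$ and the left side by at most $\ell$.

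Property (d) needs checking only when $y\neq0$. In that case $c\ge\theta>0$ by (b). The scale is multiplied by $1+\ell/\theta\ge1+\ell/c$, so $q(X)/\theta$ does not increase. Neither does $\sigma(X)/\theta$.

**Case 2: Dispatch one route $P$.** Here $c\ge\theta=\kappa>0$. Set

$$y'=y+q/c,\qquad q'=(1-\theta/c)\,q.$$

The total of $y$ grows by 1, which gives (a). Property (c) holds since $q'\le q$. We have $\theta y'+q'=\theta y+q$, so (3) with $\theta=\kappa$ gives (d) for every route.

The new total of $q$ is $c'=c-\theta\ge t(W)$. If $P=W$, the right side equals $\theta-b$. Otherwise Claim 1 gives $t(W\setminus P)\le t(W)-\theta$, so $c'\ge\theta+t(W\setminus P)$. This proves (b).

**Case 3: Join.** Keep the values of $y$ and $q$ on both parts. Then (a) holds and $c=c_1+c_2$. Raising $\theta_1$ and $\theta_2$ to $\theta$ preserves (c) and (d) within each part, and hence also (3).

Let $X$ be a route in the union. By (P2), the sets $X_i=X\cap U_i$ are routes. For (c), suppose $h(X_1)\ge h(X_2)$. Property (c) in $U_2$ gives $q(X_2)\le w(X_2)$, so by (P3),

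$$q(X)\le t(X_1)+\min\{h(X_1),\theta\}+w(X_2)=t(X)+\min\{h(X),\theta\}.$$

For (d), choose $i$ with $y(X_i)>0$. Apply (d) to $X_i$ and (3) to the other set. With (2), whose last expression is symmetric in the two sets, we get

$$\theta\,y(X)+q(X)+\sigma(X)\le2\theta+2\kappa-2\kappa=2\theta.$$

It remains to prove (b).

1. In step 3a, suppose $h(W_1)\ge h(W_2)$. Then $h(W_2)\le\min\{\theta_1,\theta_2\}$, and $t(W)=t(W_1)+t(W_2)+h(W_2)$ by (P3). Hence
$$c\ge\theta_1+\theta_2+t(W_1)+t(W_2)\ge\theta+t(W).$$

2. In step 3b, $c\ge c_i\ge\theta_i-b_i\ge\theta_i-b$ for both $i$.

3. In step 3c, $c_2\ge\theta_2+t(W_2)\ge w(W_2)$. Therefore
$$c\ge\theta_1+w(W_2)-b_1\qquad\text{and}\qquad c\ge\theta_2+t(W_2).$$
If $P=W_2$, these give $c\ge\theta_1-b$ and $c\ge\theta_2$, so $c\ge\theta-b$. Otherwise $t(W)\le w(W_2)-b_1$ by Claim 1, and $t(W)\le t(W_2)$ by (P2). So $c\ge\theta+t(W)$. ■

Apply the lemma to the final part, which contains all the leaves. By (d), $y(X)\le2$ for every route $X$, so $y/2$ is feasible for the dual of $\mathcal{LP}$. By (a) and weak duality, the number of routes opened is at most $2\cdot LP$. This proves Theorem 2. ■

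## 3 Integrality gaps

### 3.1 The exact gap

A lower bound of 2 for tours is noted in [1]. The standard bin packing example gives it for every $\gamma$.

**Theorem 4** *For every rational $\gamma\in[0,1]$, the supremum of $OPT/LP$ over tree instances of $\gamma$-DVRP is 2. This remains true when $LP$ is required to be arbitrarily large.*

**Proof:** The upper bound is Theorem 2. For the lower bound, take $m$ stars, each with $N+2$ unit edges. Join each center to $r$ by an edge of length $N+1$. Set $B=N+\gamma(N+2)$; scaling makes all data integral.

Every leaf has depth $N+2$, so $X$ is a route exactly when $t_r(X)\le N$. The routes are thus the sets of at most $N+1$ leaves of a single star, and $OPT=2m$. Giving weight $1/(N+1)$ to each maximal route shows that $LP\le m(N+2)/(N+1)$. Now let $N\to\infty$. ■

### 3.2 Heavy clusters

Let $\gamma=1$. A *heavy cluster* is a connected set of vertices that no single tour of length at most $D$ covers. Lemma 2 of [1] states that $k\ge1$ disjoint heavy clusters force $OPT\ge k+1$. Only half of this bound holds fractionally.

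**Theorem 5** *If a tree instance of tour-DVRP has $k\ge1$ disjoint heavy clusters, then $LP\ge(k+1)/2$. For every odd $k$, no larger bound holds.*

**Proof:** The bound follows from Lemma 2 of [1] and Theorem 2.

For the example, let $k$ be odd and $N\ge2$. Put $s_j=N(N+1)^j$ and $B=s_{k+1}$. Take a path $u_1,\dots,u_{k+1}=r$, with $u_j$ at depth $B-s_j$. For $1\le j\le k$, attach to $u_{j+1}$ a set $G_j$ of $N+1$ leaves by edges of length $s_j/N$. Also insert a vertex $u_j'$ on the path at distance 1 above $u_j$.

The $k$ sets $\{u_j',u_{j+1}\}\cup G_j$ are disjoint and connected. Together with $r$, the $j$-th spans length $(B-s_j-1)+(s_j+s_j/N)>B$, so it is heavy.

For odd $j$, consider the tours that visit $u_j$, all of $G_{j-1}$, and any $N-1$ leaves of $G_j$, where $G_0=\emptyset$. The edges to $G_{j-1}$ have total length at most $s_j/N$, so each of these tours is feasible. Spread weight $(N+1)/(N-1)$ uniformly over them. Doing so for all odd $j\le k$ covers every leaf, at total cost $\frac{k+1}{2}\cdot\frac{N+1}{N-1}$. ■

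**Remark:** The analysis in [1] bounds the number of tours by $2k+1$ and bounds $LP$ from below in terms of $k$. By Theorem 5, those two steps cannot give a gap below 4.

## 4 Extensions

### 4.1 Vehicle capacities

Suppose that customers sit at vertices of $T$, each with a demand of at most $Q$, and that a vehicle may serve total demand at most $Q\in\mathbb N$. We delete branches without customers. The LP now has a variable for each set of customers that satisfies both constraints. The splitting argument of [1, Theorem 11] combines with Theorem 2 as follows.

**Corollary 6** *For capacitated $\gamma$-DVRP on trees, the approximation ratio and the integrality gap are at most 3 with unit demands, and at most 4 with arbitrary unsplittable demands.*

**Proof:** Let $M$ be the total demand. The capacitated LP has value at least $\max\{LP,\,M/Q\}$. Run Sweep, and assign each customer to a route through its vertex.

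Consider a route that receives demand $a$. With unit demands, its customers split into at most $1+a/Q$ groups within the capacity. With arbitrary demands, First Fit gives at most $1+2a/Q$ groups. Each group is served by a copy of the route. The totals are at most $2\cdot LP+M/Q$ and $2\cdot LP+2M/Q$. ■

For $\gamma=0$ and unit demands, this improves the ratio and the gap bound for the school bus problem on trees [3] from 4 to 3.

### 4.2 Cutting a fixed traversal

For tours, a much simpler rule achieves the factor 2 against $OPT$. List the leaves in any depth-first order, and cut the list from left to right into maximal routes $S_1,\dots,S_m$. These are the sets of leaves reached by the successive tours of the piecemeal search of [9], which does not need to know the tree in advance.

**Theorem 7** *For tour-DVRP on a tree and any depth-first order, $m\le2\cdot OPT-1$.*

**Proof:** Let $f_i$ be the first leaf of $S_i$. For $i<m$, the set $H_i=S_i\cup\{f_{i+1}\}$ is not a route. Fix an optimal solution. For a vertex $v$, let $N_v\ge1$ be the number of its tours through $v$, and let $k_v$ be the number of leaves $f_i$ in the subtree of $v$. We prove $k_v\le2N_v-1$ by induction from the leaves upward. The case $v=r$ is the theorem.

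We may assume $k_v\ge2$. The subtree of $v$ contains $k_v-1$ consecutive sets $H_i$. Select every other one, starting with the first. This gives $\lfloor k_v/2\rfloor$ sets, each with $w_v(H_i)>s(v)$.

Let $u$ be a proper descendant of $v$, and let $\ell_u$ be the length of its parent edge. The leaves below $u$ form an interval of the order. This interval meets at most $k_u+1\le2N_u$ of the sets $H_i$, and their indices are consecutive. So it meets at most $N_u$ selected sets. Summing over all such $u$,

$$\lfloor k_v/2\rfloor\,s(v)<\sum_u\ell_uN_u\le N_v\,s(v).$$

The last inequality holds because each optimal tour through $v$ spans length at most $s(v)$ below $v$. Hence $\lfloor k_v/2\rfloor\le N_v-1$, which gives $k_v\le 2N_v-1$. ■

This lowers the ratio of 10 in [9] to 2. On a star the rule is Next Fit for bin packing, so the factor 2 is tight for it.
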